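# Arming Both Sides: Strategic Hashrate Sellers and Double-Spend Retaliation

Claude

*Autonomous unpublished manuscript*

## Abstract

Moroz, Aronoff, Narula and Parkes (2020) show that a victim who can rent hashrate for a counterattack can deter double-spending. Their rental market is passive, although its sellers profit from every round of a fight. We make the sellers players. In each period one of $m$ sellers can supply a chain reorganization at a cost $k$ below the list price $c$, and quotes any price it likes, without commitment. Payoffs are otherwise unchanged, and the game must end once the disputed coins are nearly worthless.

When each reorganization lowers the coin's price by a fixed percentage, there is a sharp threshold at $c=(m+1)k$. Below it, a small reputation cost protects transactions of every size. Above it, sellers arm the eventual loser for free and charge the eventual winner, and the sizes that escape attack have logarithmic density zero, whatever the reputation cost. Above the same threshold, deterrence also remains rare, on average over large transaction sizes, when costs are random and price declines are small and random.

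## 1 Introduction

A Proof-of-Work (PoW) blockchain treats the chain with the most work as the true record. Anyone who controls enough hashrate can therefore replace recent blocks, an event called a *reorg*, and take back a payment. Budish [2] observed that such a double-spend can be cheap when hashrate is for rent, because block rewards refund most of the rent.

Moroz et al. [12] answered that the victim can rent hashrate too. In their *Retaliation game*, an attacker and a defender take turns reorganizing the chain at a cost of $c$ each time. Every reorg lowers the price of the coin, and the defender bears a reputation cost $r$ if it loses. A modest reputation cost gives the defender the last profitable move. The attacker foresees this and never starts.

This argument leaves out the party that collects the rent. A seller of hashrate earns nothing from a threat that is never carried out. We ask whether retaliation still deters when sellers set their prices to maximize profit.

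There are arguments in both directions. A seller cannot promise the attacker that it will refuse to supply the victim, which should make attacks less attractive. But a seller may give away an attack in order to sell the counterattack. It must then bear the whole cost of the gift, while the next sale may go to a rival.

**Our Contributions.** We add $m$ sellers to the Retaliation game and keep the original market as an outside option at the *list price* $c$. In each period one seller can supply a reorg at cost $k<c$. The game ends at the latest when the disputed coins fall below a small floor value. Up to a tie-breaking convention, the equilibrium outcome is unique.

Our main result is a sharp threshold for a geometric price decline of $\Delta$ per reorg (Theorem 3.2). If $c\le(m+1)k$, a reputation cost $r\ge\Delta k$ protects every transaction. If $c>(m+1)k$, then for any $r$ the protected sizes among large transactions up to $V$ have logarithmic measure $O(\log^*V)$, out of a total of order $\log V$. In this case there are also arbitrarily large transactions that are stolen with no response at all (Theorem 3.3). If the two parties face different list prices, only the defender's matters for the threshold (Corollary 3.4).

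Second, we show that the failure does not depend on exact foresight (Theorem 3.5). Let price declines and costs be independent random draws, with costs at most $k$ and $c>(m+1)k$. Put
$$\theta=\frac{c-k}{c-(m+1)k}.$$
Average over a narrow range of sizes near $v\ge c$, and let the mean decline tend to zero. Then the attack is deterred with probability at most about $2\theta k/(v+r)$. The ability to retaliate saves the victim at most about a fraction $\theta k/c$ of its stake $v+r$, plus $c/2$.

Third, we show that for large transactions these bounds are tight up to the factor $\theta$, which tends to 1 as the markup grows (Proposition 3.6).

Section 2 sets up the model and solves a single period. Section 3 solves the game and examines its assumptions. Section 4 works through an example, Section 5 draws out the implications, and Section 6 concludes.

### 1.1 Related Work

#### 1.1.1 Economic Analyses of Double-Spending

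The closest work is Moroz et al. [12], whose players, order of moves and payoffs we keep. They exhibit a no-attack subgame perfect equilibrium when the defender has the last profitable move. For a transaction of size $v$ and a linear price decline of $\gamma$ per reorg, they show that $r>\gamma v$ suffices.

Bonneau [1] studies attacks with rented or bribed hashrate and mentions counterattacks. Aronoff and Ardis [4] discuss a symmetric variant of the Retaliation game, note that its outcome is indeterminate, and propose a protocol change instead. Gans and Halaburda [5] distinguish hashrate already on the network from hashrate brought in from outside, which may cost more. A cost gap of this kind drives our results. We know of no earlier analysis of retaliation in which the sellers of hashrate are strategic.

#### 1.1.2 Models of Conflict and Its Suppliers

The Retaliation game descends from the War of Attrition [10] and resembles the dollar auction [14]. O'Neill [13] shows that backward induction in a dollar auction with budgets depends on a remainder in modular arithmetic. Our equilibrium has similar arithmetic, but here the escalation actually takes place.

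Jehiel, Moldovanu and Stacchetti [8] show how a seller profits from the harm its buyers can do to each other. Jehiel and Moldovanu [7] find cycles of activity and delay when one object is sold to such buyers. Vesperoni [15] studies an arms dealer who supplies both sides of a contest. The difficulty of a seller who cannot promise to stop selling goes back to Coase [3]; see also McAfee and Schwartz [11]. Our model combines these forces in a setting where every sale undoes the previous one. The squaring step in the proof of Theorem 3.5 is borrowed from Kingman's bound on waiting times in a queue [9].

## 2 A Model of Retaliation with Strategic Sellers

### 2.1 Model

The parties are an attacker $A$ and a defender $D$. The first four elements below come from [12].

- The period $t=0,1,2,\dots$ counts the reorgs completed so far. The *holder* of the disputed coins is $D$ in even periods and $A$ in odd periods. The other party is the *mover*.
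- The coins are worth $w_t\ge0$ dollars in period $t$. Here $w_0=v$ is the transaction size, and $w_t$ is nonincreasing.
- The defender's reputation cost of losing is $r\ge0$.
- The mover can always buy a reorg at the list price $c$.
- There are $m\ge1$ sellers. In each period one of them, drawn uniformly and independently, is *active*: it has spare capacity and can supply a reorg at cost $k_t$, where $0<k_t\le k<c$.
- There is a floor $v_0\in(0,k]$. The *deadline* $T$ is the first period with $w_t<v_0$. We assume that $T$ is bounded for each $v$.

The values $w_t$ and $k_t$ are exogenous and become public at the start of period $t$. If $t<T$, the active seller quotes a price, which may be any real number. The mover then buys from the seller, buys at the list price, or quits. A purchase leads to period $t+1$. The game ends when the mover quits or the deadline is reached.

We add the constant $r$ to all of $D$'s payoffs, so that losing is worth zero to either party. If the game ends in period $t$, the holder receives its *stake*
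$$g_t=\begin{cases}w_t+r&\text{if $t$ is even,}\\ w_t&\text{if $t$ is odd.}\end{cases}$$
Each party also pays for its own purchases. Sellers receive revenue minus cost, and everyone is risk neutral.

An *equilibrium* is a subgame perfect equilibrium, possibly mixed, in which no seller makes a sale that leaves it exactly as well off as ending the game. This convention matters only when the two sides of (1) below are equal.

### 2.2 Analysis

Let $W_t$, $U_t$ and $\Pi_t$ be the expected payoffs, from period $t$ onward, of the holder, the mover, and all sellers together. A reorg exchanges the roles of the parties. The expected payoffs that follow a reorg in period $t$ are therefore
$$B_t=\mathbb E_tW_{t+1},\qquad \bar U_t=\mathbb E_tU_{t+1},\qquad P_t=\mathbb E_t\Pi_{t+1}$$
for the current mover, the current holder and the sellers, respectively. We write $x^+=\max\{x,0\}$.

**Lemma 2.1 (Trade condition).** *An equilibrium exists, and all equilibria have the same outcome from the start of any period. A reorg takes place in period $t<T$ if and only if*
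$$\min\{B_t,c\}+P_t/m>k_t.\tag{1}$$
*It is then bought from the active seller at price $\min\{B_t,c\}$, and*
$$W_t=\bar U_t,\qquad U_t=(B_t-c)^+,\qquad \Pi_t=\min\{B_t,c\}-k_t+P_t.\tag{2}$$
*Otherwise, and at the deadline, $(W_t,U_t,\Pi_t)=(g_t,0,0)$. All these payoffs and prices are nonnegative.*

*Proof.* We use backward induction from the deadline, where the claim is immediate. Suppose it holds for later periods. Then what follows a reorg does not depend on who supplied it or at what price. The mover values a reorg at $B_t\ge0$. Since later sellers are drawn uniformly, each seller expects $P_t/m\ge0$ from later periods.

Without the active seller, the mover gets $(B_t-c)^+$. It therefore accepts every quote below $\min\{B_t,c\}$ and rejects every quote above it. The supremum of the seller's payoff from a sale is
$$S=\min\{B_t,c\}-k_t+P_t/m.$$
If $B_t\ge c$, not selling yields at most $P_t/m$, and $S>P_t/m\ge0$. If $B_t<c$, not selling yields zero, because the mover then quits.

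Suppose $S>0$. The seller must obtain $S$ in equilibrium, since otherwise a quote slightly below $\min\{B_t,c\}$ would be a profitable deviation. This forces a sale at $\min\{B_t,c\}$ with probability one.

Suppose $S\le0$, so that $B_t<c$. Any sale gives the seller a negative payoff or is excluded by the tie-breaking convention. Hence the mover quits.

These actions are mutual best responses if the mover accepts when indifferent, so an equilibrium exists. The formulas follow. Finally, (1) and $P_t\ge P_t/m$ give $\Pi_t\ge0$. ∎

## 3 The Seller Game

### 3.1 Equilibrium Analysis

In Sections 3.1 and 3.2, the path $(w_t)$ is known in advance and $k_t=k$. Call a period a *stop* if the game ends whenever that period is reached. The deadline is a stop, and the number of reorgs in equilibrium is the first stop. We call $v$ *safe* if period 0 is a stop.

Each stop determines the one before it. For $g\ge0$ and $j\ge1$, define
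$$q_j=\begin{cases}\min\{(g-ic)^+,\,c\}&\text{if } j=2i+1,\\ 0&\text{if $j$ is even,}\end{cases}\qquad R_j=\sum_{l=1}^{j}q_l=\min\{g,\lceil j/2\rceil c\},$$
with $R_0=0$. Let $N(g)$ be the least $j\ge1$ for which the inequality
$$mq_j+R_{j-1}>(j+m-1)k\tag{3}$$
fails. The left side is at most $mg$ and is nondecreasing in $g$. So $N$ is finite and nondecreasing.

**Lemma 3.1 (Spacing of stops).** *Let $t$ be a stop with stake $g$. For $1\le j\le t$ with $j<N(g)$, a reorg is sold in period $t-j$ at price $q_j$. If $N(g)\le t$, then $t-N(g)$ is a stop. Moreover:*

1. *$N(g)=1$ if $g\le k$.*
2. *$N(g)=2$ if $g>k$ and $c\le(m+1)k$.*
3. *$N(g)=\lceil g/k\rceil-m+1$ if $g>(m+2)k$ and $c>(m+1)k$.*

*Proof.* Suppose that reorgs are sold in periods $t-j+1,\dots,t-1$. Starting from $W_t=g$ and $U_t=0$, recursion (2) gives
$$B_{t-1}=g,\quad B_{t-2}=0,\quad B_{t-3}=(g-c)^+,\quad B_{t-4}=0,\quad B_{t-5}=(g-2c)^+,$$
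and so on down to period $t-j$. Thus $\min\{B_{t-j},c\}=q_j$ and $P_{t-j}=R_{j-1}-(j-1)k$. Condition (1) in period $t-j$ becomes (3). Induction on $j$ proves the first two assertions.

For $j=1$, inequality (3) says $g>k$. For $j=2$, it says $\min\{g,c\}>(m+1)k$. This proves items 1 and 2.

For item 3, we show that (3) holds exactly when $g>(j+m-1)k$. Both conditions hold for $j=1$. For $j\ge2$,
$$\frac{jc}{2}>\frac{j(m+1)k}{2}\ge(j+m-1)k,\tag{4}$$
because $(j-2)(m-1)\ge0$. The left side of (3) is at least $R_j$. Hence $g>(j+m-1)k$ implies (3).

Conversely, let $g\le(j+m-1)k$, which forces $j\ge4$. If $m=1$, the left side of (3) is $R_j\le g$, so (3) fails. If $m\ge2$, then
$$\lfloor j/2\rfloor(m+1)\ge j+m-1.$$
Indeed, this holds for $j=4$ and $j=5$, and it is preserved when $j$ increases by two. So $\lfloor j/2\rfloor c\ge g$, which gives $R_{j-1}=g$ and $q_j=0$. Again (3) fails. ∎

The lemma describes the equilibrium completely. If the first stop is $n$, the eventual loser receives all its reorgs for free, and the winner pays $\min\{g_n,\lceil n/2\rceil c\}$ in total.

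The list price does not appear in the formula in item 3. It limits what the winner pays for one reorg, but the sellers can make the winner buy again and again.

### 3.2 Safe Transaction Sizes

We now take the geometric path of [12], $w_t=(1-\Delta)^tv$ with $0<\Delta<1$, and put $\mu=-\ln(1-\Delta)$. A subgame then depends only on its *position* $(w,h)$, where $w$ is the value of the coins and $h$ is the holder. Let $\log^*y$ be the number of times $\ln$ must be applied to $y$ to reach a value of at most 1.

**Theorem 3.2 (Markup threshold).** *Let the price path be geometric, and let $\mathcal S$ be the set of safe sizes.*

*(a) If $c\le(m+1)k$ and $r\ge\Delta k$, then every size is safe.*

*(b) If $c>(m+1)k$, then for every $r\ge0$ and all $V_2>V_1\ge4mk$,*
$$\int_{\mathcal S\cap[V_1,V_2]}\frac{dv}{v}\;\le\;\frac{8k}{V_1}+2\mu\left(1+\log^*\frac{\mu V_2}{2k}\right).$$
*In particular, $\mathcal S$ has logarithmic density zero: the integral is $o(\ln V_2)$ as $V_2\to\infty$.*

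*Proof.* (a) Let $t^*$ be the last period $t\le T$ with $g_t>k$, or 0 if there is none. If $t$ is odd and $g_t=w_t>k$, then $t<T$ and
$$g_{t+1}=(1-\Delta)w_t+r>k.$$
So $t^*$ is even. By item 1 of Lemma 3.1, every period from $T$ down to $t^*$ is a stop. Stakes in earlier even periods are at least $g_{t^*}$, so item 2 shows that $t^*-2,t^*-4,\dots,0$ are stops.

(b) The set $\mathcal S$ is Borel, by induction in Lemma 2.1. Fix $u\in[0,2\mu)$. Consider the safe sizes in $[V_1,V_2]$ that belong to the progression $\{e^{u+2\mu i}:i\in\mathbb Z\}$.

Let $v<v'$ be two of them, so $v'=ve^{\mu t}$ with $t$ even. In the game of size $v'$, both period 0 and period $t$ are stops, and $g_t=v+r\ge4mk>(m+2)k$. Lemma 3.1 gives
$$t\ge N(v+r)\ge\frac vk-m\ge\frac{v}{2k}.$$
In terms of $y=\mu v/(2k)$ and $y'=\mu v'/(2k)$, this says $y'\ge ye^{y}$.

If $y\le1$, then
$$\frac1y-\frac1{y'}\ge\frac{1-e^{-y}}{y}\ge\frac12.$$
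Since $1/y\le2k/(\mu V_1)$, at most $1+4k/(\mu V_1)$ of these sizes have $y\le1$.

If $y>1$, then $y'\ge e^y$, so $\log^*y'\ge1+\log^*y$. Hence at most $\log^*(\mu V_2/(2k))$ of these sizes have $y>1$.

Adding the two counts and integrating over $u\in[0,2\mu)$ gives the bound. ∎

The proof of (a) also applies to the linear path $w_t=(1-\gamma t)^+v$ when $r\ge\gamma v$. The safety condition of [12] therefore survives below the threshold.

Many of the attacks in (b) earn the attacker nothing, because it either loses or hands its gain to the sellers. But an attacker can choose how much to deposit, and some sizes give it the same payoff as if counterattacks were impossible.

**Theorem 3.3 (Unanswered theft).** *Let the price path be geometric and let $c>(m+1)k$. For every $r\ge0$ and every $V$, there is an open interval of sizes $v>V$ on which $A$ attacks, $D$ quits, and $A$ earns $(1-\Delta)v-c$.*

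*Proof.* We may assume $V\ge\max\{c,(m+2)k\}$. Call a nonempty bounded open interval $J\subset(v_0e^{-\mu},\infty)$ an *$h$-interval* if $(w,h)$ is a stop for all $w\in J$. Every such position occurs, by the deadline, in games of arbitrarily large size.

Suppose that $N$, evaluated at the holder's stake, has a constant value $n$ on an $h$-interval $J$. By Lemma 3.1, $e^{\mu n}J$ is again an interval of stops. It has the same holder if $n$ is even and the other holder if $n$ is odd.

The interval $(v_0e^{-\mu},v_0)$ consists of deadline positions, so it is a $D$-interval. Since $N$ is monotone and integer valued, it is constant on some open subinterval of any interval. By repeatedly shrinking and scaling, we reach an $A$-interval or a $D$-interval above $V$.

Suppose it is a $D$-interval $J$. By item 3 of Lemma 3.1, $N(w+r)$ rises in unit steps, spaced $k$ apart. There are two cases.

- If $N(w+r)$ has a constant odd value on some open subinterval of $J$, scaling that subinterval gives an $A$-interval.
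- Otherwise $N(w+r)$ has one even value on all of $J$. Scaling gives a $D$-interval at least $e^{2\mu}$ times as long.

The second case cannot recur forever, because any interval longer than $k$ contains a step. So there is an $A$-interval $J'$ above $V$.

For $v\in e^{\mu}J'$, period 1 is a stop and $B_0=(1-\Delta)v>c$. By Lemma 2.1, $A$ buys one reorg at price $c$. ∎

**Corollary 3.4 (Only the defender's price matters).** *Suppose $A$ and $D$ face list prices $c_A>k$ and $c_D>k$. Then Theorem 3.2 holds with $c_D$ in place of $c$, whatever the value of $c_A$.*

*Proof.* Lemma 2.1 holds with the mover's list price. In Lemma 3.1 the eventual loser values each reorg at zero, so the step back from a stop depends only on the list price of the holder at that stop. The proof of Theorem 3.2 steps back only from stops held by $D$ and from stops with $g\le k$. In the latter case $N(g)=1$ at any list price. ∎

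### 3.3 Random Prices and Costs

The exact positions of the stops depend on arithmetic that noise would destroy. We now show that stops remain rare in the presence of noise.

Let $w_{t+1}=w_te^{-\xi_t}$, where the $\xi_t$ are i.i.d., bounded below by a positive constant, and have finite mean $\mu$. Let the costs $k_t\in(0,k]$ be i.i.d. and independent of the declines. The geometric model is a special case.

**Theorem 3.5 (Failure under noise).** *Let $c>(m+1)k$ and $\theta=(c-k)/(c-(m+1)k)$. Let $c\le V_1<V_2$, and draw $\ln v$ uniformly from $[\ln V_1,\ln V_2]$. Put*
$$L=\ln(V_2/V_1),\qquad G=V_2+r,\qquad \varepsilon=\mu G/L.$$
*Then, in equilibrium:*

*(a) The probability of no attack is at most $\dfrac{2\theta(k+\varepsilon)}{V_1+r}$.*

*(b) For each integer $j\ge1$, the probability of fewer than $2j$ reorgs is at most $\dfrac{2j\theta(k+\varepsilon)}{V_1}+\dfrac{2j^2\mu}{L}$.*

*(c) The defender's expected payoff is at most $\big(\theta k+(\theta+3)\varepsilon\big)\dfrac Gc+\dfrac c2$.*

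For comparison, a defender who is never attacked gets $v+r$, and one who is robbed without responding gets zero.

The proof follows the total payoff of all players backward in time. It falls by at most $k$ at a sale and rises by a fixed fraction of the stake when the mover quits. Since it is bounded, quitting must be rare.

*Proof.* Consider the position with value $e^x$ and holder $h$. Let $g_h(x)$ be the stake and $a_h(x)$ the probability that the game ends at once. Let $W_h(x)$ be the holder's expected payoff and $Z_h(x)$ the sum of all players' expected payoffs. These are taken before the cost is drawn, and they are Borel functions by induction in Lemma 2.1.

All payments go to the sellers, so $Z_h(x)$ is the expected final stake minus expected costs. Hence $0\le W_h(x)\le Z_h(x)\le e^x+r$.

Write $I=[x_1,x_2]=[\ln V_1,\ln V_2]$. If $0\le f\le M$ on $(-\infty,x_2]$ and $\eta\ge0$ is random, then
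$$\left|\int_I\big(f(x)-\mathbb Ef(x-\eta)\big)\,dx\right|=\left|\mathbb E\left[\int_{x_2-\eta}^{x_2}f-\int_{x_1-\eta}^{x_1}f\right]\right|\le M\,\mathbb E\eta.\tag{5}$$

*Step 1: the mover quits only if the total payoff from continuing is small.* Put $\rho=mk/(c-k)$, so that $\rho<1$ and $1-\rho=1/\theta$. Fix $x\in I$ and a holder $h$, with opponent $h'$ and stake $g=g_h(x)\ge c$. This position is not a deadline. The total payoff following a reorg is
$$Z^+=B+\bar U+P=\mathbb EZ_{h'}(x-\xi),$$
and none of these terms depends on the current cost draw. We claim that
$$a_h(x)>0\quad\Longrightarrow\quad Z^+\le\rho g.\tag{6}$$

If $a_h(x)>0$, then (1) fails for some cost of at most $k$. Since $k<c$, this gives $B+P/m\le k$, and so $B+P\le mk$.

Let $\pi$ be the probability that the next period precedes the deadline and its mover, who is $h$, values a reorg at more than $c$. On that event the sellers' payoff is at least $c-k$, and elsewhere it is nonnegative. Thus $\pi(c-k)\le P\le mk$, that is, $\pi\le\rho$.

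Off that event, $h$ gets zero. On it, $h$ gets at most $g-c$, because its stake never rises and prices are nonnegative. So $\bar U\le\rho(g-c)$. Since $\rho c\ge mk$,
$$Z^+\le mk+\rho(g-c)\le\rho g.$$

*Step 2: quitting is rare.* By Lemma 2.1, the total payoff is $g$ if the mover quits and $Z^+-k_t$ if it buys. Together with (6), this gives
$$Z_h(x)-\mathbb EZ_{h'}(x-\xi)\ge\frac{a_h(x)g_h(x)}{\theta}-k\qquad(x\in I).$$
Add the inequalities for $h=A$ and $h=D$, integrate over $I$, and apply (5) to $Z_A$ and $Z_D$. We obtain
$$\frac1L\int_I(a_Ag_A+a_Dg_D)\,dx\le2\theta(k+\varepsilon).\tag{7}$$
Since $g_D\ge V_1+r$ on $I$, part (a) follows.

For (b), draw all the declines in advance, and let $\eta_t$ be the sum of the first $t$ of them. Let $h$ be the holder in period $t$. By (5), the probability of exactly $t$ reorgs is at most
$$\frac1L\int_I\mathbb Ea_h(x-\eta_t)\,dx\le\frac1L\int_Ia_h\,dx+\frac{t\mu}{L}.$$
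Sum over $t<2j$, and use (7) with $g_A,g_D\ge V_1$.

*Step 3: the defender keeps little.* Write $W=W_D$, $a=a_D$ and $g=g_D$, and let $\eta$ be the sum of two independent declines. Applying (2) twice and using convexity,
$$W(x)\le a(x)g(x)+(1-a(x))\,\mathbb E\big(W(x-\eta)-c\big)^+.$$
By Jensen's inequality,
$$W(x)^2\le a(x)g(x)^2+\mathbb E\big(W(x-\eta)-c\big)^2.$$
This rearranges to
$$2c\,\mathbb EW(x-\eta)\le a(x)g(x)^2+c^2+\mathbb E\big[W(x-\eta)^2\big]-W(x)^2.$$
Average over $I$. Bound the first term on the right by (7), and apply (5) to $W^2$ and to $W$. The result is
$$\frac1L\int_IW\,dx\le\frac{2\theta(k+\varepsilon)G+c^2+2\varepsilon G}{2c}+2\varepsilon.$$
Since $G\ge c$, part (c) follows. ∎

The next result shows that the bounds have the right size.

**Proposition 3.6 (Uniform length of the fight).** *Let the price path be geometric, with $k_t=k$ and $c>(m+1)k$. Let $V_2>V_1>\max\{c,(m+2)k\}$. Suppose that, on an open interval containing $[V_1,V_2]$, $N(w)$ is odd and $N(w+r)$ equals an even constant $n$. Draw $\ln v$ uniformly from $[\ln V_1,\ln V_2]$, and let $\Delta\to0$ with the other parameters fixed.*

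*Then the number of reorgs converges in distribution to the uniform law on $\{0,2,\dots,n-2\}$. The defender's expected payoff has lower limit at least $(V_1+r)^2/(cn)$.*

*Proof.* Fix a progression $\{e^{u+2\mu i}\}$, and consider the game whose size is its largest member in $[V_1,V_2]$. The games of the smaller members are subgames of this one.

Since $N$ is nondecreasing, consecutive stops are at most $n$ periods apart. For small $\mu$, uniformly in $u$, two consecutive stops therefore have values in the open interval and below $V_1$. One of them is held by $D$, because the step back from a stop held by $A$ is odd. All earlier stops are then held by $D$ and are exactly $n$ periods apart.

As $v$ runs through the progression in $[V_1,V_2]$, the number of reorgs thus cycles through $0,2,\dots,n-2$. Each value has frequency $2/n+O(\mu)$. Integrating over $u$ proves the first claim.

After $2i$ reorgs, $D$ gets $(ve^{-2i\mu}+r-ic)^+$. Put $g=V_1+r$. By (4) and item 3 of Lemma 3.1, $nc/2\ge g$. So the lower limit of the expected payoff is at least
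$$\frac2n\sum_{i\ge0}(g-ic)^+\ge\frac{g^2}{cn}.\qquad∎$$

Unless $r$ is an even multiple of $k$, intervals satisfying the hypothesis recur with period $2k$. As $V_1\to\infty$ along them, $n\sim V_1/k$. In the limit of slow decline, all three bounds of Theorem 3.5 are then attained up to a factor $\theta+o(1)$. On these intervals the mean cost of the fight tends to $k(n-2)/2$, which is about half the stake.

### 3.4 Modeling Assumptions

#### 3.4.1 Sellers can give reorgs away

On a known price path, the eventual loser values a reorg at zero. The mechanism therefore needs gifts, or rebates that amount to gifts. It needs no collusion among sellers and no contract about future prices. We assume that any harm a seller suffers from supplying a reorg is included in its cost. Sellers with a large exposure to the coin, as emphasized in [6], are outside the model.

#### 3.4.2 A reorg has the same net cost whether or not it survives

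We take this convention from [12]. It ignores the fact that block rewards on the losing branch are orphaned. One can instead read $c$ and $k$ as gross amounts and include the winning branch's rewards in $g_t$. Lemma 3.1 still applies, since its proof does not use monotonicity of the stakes. The threshold for long fights then compares gross prices and is harder to exceed. Our results on safe sizes are proved only for the stakes defined in Section 2.

#### 3.4.3 The game has a deadline

The game in [12] ends by itself, because the attacker eventually refuses to pay $c$. An attacker who is supplied for free might continue forever, which is why we impose a floor. None of our bounds depends on $v_0$, so the floor can be arbitrarily small. We make no claim about the game with no deadline.

## 4 Numerical Illustration

Take one seller with cost $k=100$, a list price $c=300$, and a floor $v_0=100$, all in dollars. Let $v=1150$ and $r=200$, and let each reorg reduce the value of the coins by 100. The reputation cost is twice the bound $\gamma v$ of [12], so a passive market would see no attack.

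The deadline is period 11, with stake 50. By Lemma 3.1, the earlier stops are period 10, with stake 350, and period 6, with stake 750. Since $N(750)=8>6$, there are no others. Six reorgs take place, as shown in Table 1.

| Period | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Buyer | $A$ | $D$ | $A$ | $D$ | $A$ | $D$ |
| Price | 0 | 150 | 0 | 300 | 0 | 300 |
| Seller's profit from this period onward | 150 | 250 | 200 | 300 | 100 | 200 |

*Table 1: The equilibrium path.*

The defender wins, but pays 750 to keep coins worth 550. It is exactly as badly off as if it had been robbed and had borne the reputation cost. The fight ends in period 6 because continuing would cost the seller 400 and bring in only 350.

If the list price is lowered to 190, the stops become $11,10,8,6,4,2,0$, and there is no attack.

## 5 Discussion

**The two sources of attack cost can play opposite roles.** Moroz et al. derive $c=(\kappa+\Delta)ep_b$, where $\kappa$ is the rental premium, $e$ the escrow period and $p_b$ the block reward. Against a single attack, only the sum $\kappa+\Delta$ matters. Under the same accounting, a seller who mines at the honest cost has $k=\Delta ep_b$, and our threshold becomes $\kappa=m\Delta$. Raising the rental premium can therefore destroy deterrence, because the premium is what the sellers earn from a fight. With the gross accounting of Section 3.4.2, the corresponding threshold in Lemma 3.1 is $\kappa=m$.

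**The victim needs a cheap source of hashrate.** In the geometric model with $r\ge\Delta k$, Corollary 3.4 gives a remedy. An enforceable right to buy reorgs at a price in $(k,(m+1)k]$ restores safety at every size, and the right is never exercised. Raising only the attacker's list price does not restore it.

**Reputation is something sellers can charge for.** The cost $r$ makes the defender's threat credible by raising its willingness to pay. Above the threshold, that same willingness finances the fight. In Proposition 3.6 the fraction of safe sizes is about $2k/(v+r)$, with $r$ in the denominator.

**Fights need not reflect mistakes or private information.** Moroz et al. report apparent exchanges of two and four reorgs on Bitcoin Gold, whereas their equilibrium contains none. Ours produces such exchanges under complete information. We have no evidence that sellers caused those episodes. In rental data, the mechanism would appear as deep discounts to one side alternating with high prices for the other.

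## 6 Conclusion

We have asked whether the threat of a counterattack survives when those who supply it maximize profit. With a geometric price decline and a small reputation cost, it protects every transaction if the list price is at most $m+1$ times the sellers' cost. Above that level, the protected sizes have logarithmic density zero, whatever the reputation cost. Deterrence also remains rare for large transactions under small random price declines.

Two questions remain open. We proved the safe side of the threshold only for known price paths, and it would be useful to know how much noise it tolerates. It is also natural to ask what a victim would have to pay in advance for guaranteed cheap hashrate, since the sellers of that guarantee are the ones who profit from its absence.
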